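# Tight Value–Jacobian Trade-offs for $k$-Point Methods ($k\ge2$) in Smooth Non-Convex Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

STORM-Compositional finds an $\varepsilon$-stationary point of a composition of two averages using $\mathcal O(\varepsilon^{-3})$ inner values, inner Jacobians and outer gradients. It evaluates each sample at two points. We determine how far these three budgets can be lowered when each sampled Jacobian may be evaluated at $k\ge2$ points.

We keep the original smoothness, boundedness and variance assumptions with fixed positive constants, take $\varepsilon$ small, and require guarantees that are uniform in the dimensions and the numbers of components. Up to constant factors, $Q_g$ values, $Q_{\partial g}$ Jacobians and $Q_f$ outer gradients suffice if and only if
$$Q_g\gtrsim\varepsilon^{-2},\qquad Q_f\gtrsim\varepsilon^{-3},\qquad Q_{\partial g}\gtrsim\varepsilon^{-3}+\frac{\varepsilon^{-4}}{Q_g^{1/3}}+\frac{\varepsilon^{-6}}{\sqrt k\,Q_g}.$$
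The lower bound covers all adaptive randomized $k$-point methods. Thus no budget of STORM-Compositional can be lowered in order without raising another. However, two-point methods do not attain the best trade-off. With $\Theta(\varepsilon^{-2})$ values they need $\Theta(\varepsilon^{-4})$ Jacobians, whereas the optimum is $\Theta(\varepsilon^{-10/3})$ and is reached exactly when $k\gtrsim\varepsilon^{-4/3}$.

## 1 Introduction

We study the oracle cost of the compositional problem
$$\min_{x\in\mathbb R^d}\Phi(x)=f(g(x)),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad g=\frac1m\sum_{j=1}^mg_j,\tag{1.1}$$
with smooth, possibly non-convex components $f_i:\mathbb R^l\to\mathbb R$ and $g_j:\mathbb R^d\to\mathbb R^l$. The gradient
$$\nabla\Phi(x)=\partial g(x)^T\nabla f(g(x))\tag{1.2}$$
has three ingredients: an inner value, an inner Jacobian and an outer gradient.

Methods for (1.1), starting from SCGD [2], differ mainly in how they estimate these ingredients. SARAH-Compositional [3] and Nested-SPIDER [4] reach $\mathbf E\|\nabla\Phi\|\le\varepsilon$ with $\mathcal O(\varepsilon^{-3})$ calls. Yuan and Hu [1] obtain this rate in a single loop by running three STORM recursions [5] with three separate minibatches; see also [6]. The exponent 3 is already necessary without composition. Arjevani et al. [7] prove this under mean-squared smoothness, and Peng, Tang and Jia [8] prove the finite-sum counterpart for individually smooth components.

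These results leave two questions about [1] open.

The first is whether all three minibatches are needed. Values can be recovered by integrating Jacobians, which matters when values are the more expensive quantity, as with log-normalizing constants [9]. Zhang and Xiao [10] count values and Jacobians separately in upper bounds for convex outer functions. We know of no lower bound on the exchange rate for (1.1).

The second is whether it helps to evaluate a sample at more than two points. Without composition it does not: the lower bound of [7] allows many simultaneous queries per sample, and the two-point method SPIDER [11] matches it.

We answer both questions up to constant factors by finding all feasible budgets for every $k\ge2$ (Theorem 1). The table shows three optimal choices. Each uses $\Theta(\varepsilon^{-3})$ outer gradients.

| | Points per sample | Inner values | Inner Jacobians |
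|---|---|---|---|
| STORM-Compositional [1] | $2$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| Fewest values | $2\le k\le\varepsilon^{-4/3}$ | $\varepsilon^{-2}$ | $\varepsilon^{-4}/\sqrt k$ |
| Fewest values | $k\ge\varepsilon^{-4/3}$ | $\varepsilon^{-2}$ | $\varepsilon^{-10/3}$ |

Section 2 gives the assumptions and an algorithm attaining the trade-off. Section 3 states the matching bounds. Section 4 constructs the hard example. The remaining proofs are in the Supplementary Materials.

**Notations.** The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\Pi_A$ for orthogonal projection onto $A$, and $[K]=\{1,\dots,K\}$. A minibatch argument, as in $\partial g(x,\mathcal B)$, denotes the average over $\mathcal B$. The constants $c,C>0$, and those implicit in $\gtrsim$ and $\Theta$, depend only on the constants in Assumptions 1–4. In particular, they do not depend on $k$.

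**Statement of Contributions.** The new results are the trade-off and its dependence on $k$. The main new device is a table of increments whose noise cancels in sums but cannot be removed using few entries per row (Section 4 and Lemma A.5).

The following tools are borrowed.

- The algorithm uses STORM recursions [1, 5], normalized steps [4, 11, 12], nested reference points [13] and stratified quadrature [14]. Updating an estimate through sampled derivatives appears in [15, 16, 17].
- The lower bound uses gated chains and random rotations [7, 18, 19]. Spreading a hidden direction over all components, and pairing it with a bounded radial map, follows [8].

We claim no novelty for the exponent 3. We rederive it because we need bounded component gradients and an unrestricted number of value calls.

## 2 Assumptions and the Quadrature-Compositional Algorithm

We use the assumptions of [1]. All eight constants are fixed and positive.

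**Assumption 1 (Finite Gap).** $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 2 (Smoothness).** For all indices and points,
$$\|\partial g_j(x)-\partial g_j(x')\|_F\le L_g\|x-x'\|,\qquad\|\nabla f_i(y)-\nabla f_i(y')\|\le L_f\|y-y'\|.$$

**Assumption 3 (Boundedness).** For all indices and points, $\|\partial g_j(x)\|\le M_g$ and $\|\nabla f_i(y)\|\le M_f$.

**Assumption 4 (Bounded Variance).** For uniform indices and all points,
$$\mathbf E\|\nabla f_i(y)-\nabla f(y)\|^2\le H_1,\quad\mathbf E\|\partial g_j(x)-\partial g(x)\|_F^2\le H_2,\quad\mathbf E\|g_j(x)-g(x)\|^2\le H_3.$$

Assumptions 2 and 3 imply the remaining smoothness condition of [1], with $L_\Phi=M_fL_g+M_g^2L_f$. In particular, $\nabla\Phi$ is $L_\Phi$-Lipschitz.

The algorithm estimates $g(x)-g(x')$ without evaluating any value. Given $\|x-x'\|\le s$, put $\nu=\lceil s^{4/3}\rceil$. Draw one uniform index $j$ and independent uniform $\xi_1,\dots,\xi_\nu\in[0,1]$, and set
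$$Y(x',x;s)=\frac1\nu\sum_{p=1}^{\nu}\partial g_j\Big(x'+\frac{p-\xi_p}{\nu}(x-x')\Big)(x-x').\tag{2.1}$$
All nodes share the index $j$, so $Y$ approximates $g_j(x)-g_j(x')$. The variance of this difference is at most $4H_3$, however far apart the points are. Consequently, $k$ nodes cover a distance $k^{3/4}$ with bounded variance.

The inputs are a step length $\delta\in(0,1)$, a distance $\Lambda\ge1$ between value batches, and $k\in\{2,3,\dots,\infty\}$. Put $s_b=2^b\delta$, and let $I\ge0$ be the largest integer with $s_I\le\min\{\Lambda,k^{3/4}\}$. Define
$$J=\lceil\Lambda/s_I\rceil,\qquad T=S=\lceil\delta^{-2}\rceil,\qquad B=\lceil\delta^{-1}\rceil,\qquad B_b=\big\lceil a_b\min\{s_b,1\}^2\delta^{-2}\big\rceil,$$
where $a_b=2^{(I-b)/6}$ for $0\le b<I$ and $a_I=J$. All indices are sampled independently with replacement.

> **Algorithm 1: Quadrature-Compositional.** For $t=0,\dots,T-1$:
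>
> 1. If $J2^I$ divides $t$, let $\boldsymbol g_t$ be the average of $S$ sampled values at $x_t$. Otherwise, let the *level* $b\le I$ be maximal with $2^b\mid t$, and put $t'=t-2^b$. Let $\boldsymbol g_t$ be $\boldsymbol g_{t'}$ plus the average of $B_b$ independent copies of $Y(x_{t'},x_t;s_b)$.
> 2. If $t=0$, let $\boldsymbol G_0$ and $\boldsymbol v_0$ average $S$ samples of $\partial g_j(x_0)$ and $\nabla f_i(\boldsymbol g_0)$. Otherwise, draw minibatches $\mathcal B_t,\mathcal B_t'$ of size $B$ and set
> $$\boldsymbol G_t=\partial g(x_t,\mathcal B_t)+(1-\delta)\big(\boldsymbol G_{t-1}-\partial g(x_{t-1},\mathcal B_t)\big),$$
> $$\boldsymbol v_t=\nabla f(\boldsymbol g_t,\mathcal B'_t)+(1-\delta)\big(\boldsymbol v_{t-1}-\nabla f(\boldsymbol g_{t-1},\mathcal B'_t)\big).$$
> 3. Put $\boldsymbol F_t=\boldsymbol G_t^T\boldsymbol v_t$ and $x_{t+1}=x_t-\delta\boldsymbol F_t/\|\boldsymbol F_t\|$, with $0/0=0$.
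>
> **Output:** $\widehat x$ chosen uniformly from $x_0,\dots,x_{T-1}$.

Step 3 guarantees $\|x_t-x_{t'}\|\le s_b$, as (2.1) requires.

## 3 Complexity Analysis of $k$-Point Methods

We count separately the three kinds of evaluations that are added together in [1, Lemma 3.1].

**Definition 1 (Calls and $k$-point methods).** A *value call* returns $g_j(x)$, a *Jacobian call* returns $\partial g_j(x)$, and an *outer call* returns $(f_i(y),\nabla f_i(y))$. A *method* chooses its calls and its output by arbitrary measurable randomized rules based on earlier answers.

In a *$k$-point method*, each inner call either draws a fresh uniform index or reuses an earlier draw. No draw may be used in more than $k$ Jacobian calls.

STORM-Compositional is a two-point method. Algorithm 1 is a $k$-point method, since $\lceil s_I^{4/3}\rceil\le k$.

**Definition 2 (Feasible budgets).** A triple of nonnegative integers $(Q_g,Q_{\partial g},Q_f)$ is *feasible* at accuracy $\varepsilon$ if, for all $d,l,m,n$, some method never exceeds these numbers of value, Jacobian and outer calls and achieves $\mathbf E\|\nabla\Phi(\widehat x)\|\le\varepsilon$ on every instance satisfying Assumptions 1–4. It is *$k$-feasible* if a $k$-point method does so.

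**Lemma 3.1 (Total number of calls).** Algorithm 1 makes at most $C(\delta^{-2}+\delta^{-3}/\Lambda)$ value calls, $C\delta^{-3}(\Lambda^{1/3}+\Lambda/\sqrt k)$ Jacobian calls, and $C\delta^{-3}$ outer calls.

*Proof.* There are at most $1+T\delta/\Lambda$ value batches, each of size $S$. Step 2 makes at most $S+2TB$ calls of each of the other two kinds.

Level $b$ occurs at most $T2^{-b}$ times. Since $\lceil s^{4/3}\rceil\min\{s,1\}^2\le2s^{4/3}$, each occurrence costs at most $1+3a_bs_b^{4/3}\delta^{-2}$ Jacobian calls. Also $2^{-b}s_b^{4/3}=\delta s_I^{1/3}2^{-(I-b)/3}$. Summing over levels gives at most $2T+C\delta^{-3}Js_I^{1/3}$ calls. Finally, use $J\le2\Lambda/s_I$ and $s_I>\frac12\min\{\Lambda,k^{3/4}\}$. ∎

The next two propositions are proved in the Supplementary Materials.

**Proposition 3.1 (Accuracy).** Under Assumptions 1–4, Algorithm 1 satisfies $\mathbf E\|\nabla\Phi(\widehat x)\|\le C\delta$.

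**Proposition 3.2 (Constraints on feasible budgets).** There are $c_*,\varepsilon_0>0$, depending only on the constants in Assumptions 1–4, such that every feasible budget at accuracy $\varepsilon\le\varepsilon_0$ satisfies
$$Q_g\ge c_*\varepsilon^{-2},\qquad Q_{\partial g}\ge c_*\varepsilon^{-3},\qquad Q_f\ge c_*\varepsilon^{-3}.\tag{3.1}$$
Moreover, let $J,P$ be positive integers. If $J=1$, or if the budget is $k$-feasible and $P\ge2k$, then
$$Q_g+\frac{Q_{\partial g}}{J^2P}\ge\frac{c_*\varepsilon^{-3}}{JP^{3/4}}.\tag{3.2}$$

Together these statements determine the feasible region.

**Theorem 1 (Feasible budgets of $k$-point methods).** Fix positive constants in Assumptions 1–4. There are $c,C,\varepsilon_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$ and $k\in\{2,3,\dots,\infty\}$. Every $k$-feasible budget satisfies
$$Q_g\ge c\varepsilon^{-2},\qquad Q_f\ge c\varepsilon^{-3},\qquad Q_{\partial g}\ge c\Big(\varepsilon^{-3}+\frac{\varepsilon^{-4}}{Q_g^{1/3}}+\frac{\varepsilon^{-6}}{\sqrt k\,Q_g}\Big).\tag{3.3}$$
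Conversely, every budget satisfying (3.3) with $C$ in place of $c$ is $k$-feasible. The lower bound with $k=\infty$ also holds for methods that choose their inner indices freely.

*Proof.* For sufficiency, take $\delta$ to be a small constant multiple of $\varepsilon$, so that Proposition 3.1 gives accuracy $\varepsilon$. Take $\Lambda=\max\{1,C'\varepsilon^{-3}/Q_g\}$ with $C'$ a large constant. By Lemma 3.1, Algorithm 1 stays within the budget when $C$ is large enough.

For necessity, put $\Lambda_*=c_*\varepsilon^{-3}/(2Q_g)$. In view of (3.1), it remains to show
$$Q_{\partial g}\gtrsim\varepsilon^{-3}\big(\Lambda_*^{1/3}+\Lambda_*/\sqrt k\big).$$
If $\Lambda_*<1$, this follows from (3.1). Assume $\Lambda_*\ge1$. Whenever (3.2) applies and $JP^{3/4}\le\Lambda_*$, its right side is at least $2Q_g$. Hence $Q_{\partial g}\ge J^2PQ_g$.

The choice $J=1$, $P=\lfloor\Lambda_*^{4/3}\rfloor$ gives
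$$Q_{\partial g}\ge\tfrac12\Lambda_*^{4/3}Q_g=\tfrac14c_*\varepsilon^{-3}\Lambda_*^{1/3}.$$
If $\Lambda_*<(2k)^{3/4}$, we are done, because then $\Lambda_*/\sqrt k\le\sqrt2\,\Lambda_*^{1/3}$. Otherwise, choose $P=2k$ and $J=\lfloor\Lambda_*P^{-3/4}\rfloor$. This gives
$$Q_{\partial g}\ge\frac{\Lambda_*^2Q_g}{4\sqrt{2k}}=\frac{c_*\varepsilon^{-3}\Lambda_*}{8\sqrt{2k}}.$$
Only this last choice uses the $k$-point restriction. ∎

**Corollary 3.1 (The benefit of reusing samples).** In the setting of Theorem 1:

1. Every 2-feasible budget has $Q_gQ_{\partial g}\gtrsim\varepsilon^{-6}$, the order attained in [1].
2. With $Q_g=\lceil C\varepsilon^{-2}\rceil$ and $Q_f\ge C\varepsilon^{-3}$, the least $k$-feasible $Q_{\partial g}$ is $\Theta(\varepsilon^{-10/3}+\varepsilon^{-4}/\sqrt k)$.
3. If a value call has price $\omega\ge1$, the minimum of $\omega Q_g+Q_{\partial g}+Q_f$ over $k$-feasible budgets is
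$$\Theta\Big(\omega\varepsilon^{-2}+\big(\omega^{1/4}+\omega^{1/2}k^{-1/4}\big)\varepsilon^{-3}\Big).$$

For comparison, the batch sizes of [1] cost $\Theta(\omega\varepsilon^{-3})$ at these prices.

## 4 The Hard Example

The example has $K$ stages. Passing stage $r$ requires a point correlated with a hidden unit vector $\theta_r$, its *key*. The inner map writes the key into its value through many small noisy increments. A value call sees a partial sum of these increments, in which most noise has cancelled. A Jacobian call sees only one increment.

The parameters are positive integers $J,P,K,M,D$ and reals $N,R\ge1$. Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**The table.** Split $[JP]$ into $J$ consecutive *segments* of length $P$. Let $E_1\subset\mathbb R^M$ consist of the vectors with zero sum. Let $E_2\subset\mathbb R^{M\times JP}$ consist of the arrays in which every column sums to zero and every row sums to zero over each segment. Form the orthogonal sum $E=\mathbb Re\oplus E_1\oplus E_2$, where $\|e\|=1$.

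Let $\alpha_j\in E_1$ and $\beta_{jp}\in E_2$ be the projections of the standard basis vectors. Define table entries and curves by
$$w_{jp}=\frac{e+\sqrt N\,\alpha_j}{JP}+\sqrt{\frac NP}\,\beta_{jp},\qquad\zeta_j(\tau)=\sum_{p=1}^{JP}\psi(JP\tau-p+1)\,w_{jp}.\tag{4.1}$$
The $\alpha_j$ and $\beta_{jp}$ sum to zero over $j$. Therefore
$$\frac1M\sum_j\zeta_j(\tau)=\bar\psi(\tau)e,\qquad\bar\psi(\tau)=\frac1{JP}\sum_p\psi(JP\tau-p+1).$$
Here $0\le\bar\psi\le1$, $\bar\psi(1)=1$ and $|\bar\psi'|\le\|\psi'\|_\infty$.

**The inner maps.** Let $W_1,\dots,W_K:E\to\mathbb R^D$ be linear isometries, and put $\theta_r=W_re$. Write
$$h(u)=\sqrt{1+\|u\|^2},\qquad\rho(u)=\nabla h(u)=u/h(u).$$
In this construction, $x_r\in\mathbb R^D$ denotes block $r$ of $x\in\mathbb R^{KD}$. Define
$$q_r=\langle\theta_r,x_r\rangle-\tfrac12h(x_r),\qquad\sigma_r=\psi(q_r/R-1),\qquad\tau_r=1-2\sigma_r-2\sum_{r'<r}(1-\sigma_{r'}).$$
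Stage $r$ is *active* at $x$ if $\tau_r(x)>0$. Set
$$Z_j(x)=\big(W_r\zeta_j(\tau_r(x))\big)_{r\in[K]},\qquad Z(x)=\frac1M\sum_jZ_j(x)=\big(\bar\psi(\tau_r(x))\theta_r\big)_{r\in[K]}.$$

**The outer function.** Put $\phi(t)=4\int_0^t\psi(u)(1-\psi(u-2R))\,du$. Then $\phi$ vanishes on $(-\infty,0]$, has slope $4$ on $[1,2R]$, and takes values in $[0,8R+4]$. Define
$$V_0(x,z)=\sum_{r=1}^K\Big[h(x_r)-\phi(q_r)-128\langle z_r,\rho(x_r)\rangle\Big].\tag{4.2}$$
Let $V$ be $V_0$ with each $z_r$ replaced by $(1-\psi(\|z_r\|^2-1))z_r$. Finally, let
$$U_j(x)=V_0(x,Z_j(x)),\qquad U(x)=V_0(x,Z(x)).$$
Since $V_0$ is affine in $z$, the function $U$ is the average of the $U_j$.

**Three instances.** Each starts at $x_0=0$. The scales $\mu,\lambda>0$ are chosen in Appendix C.

- **Instance I** ($m=M$, $n=1$): $g_j(x)=\mu\,(x,\lambda Z_j(x/\lambda))$ and $f(y)=16\varepsilon\lambda V(y/(\mu\lambda))$.
- **Instance II** ($m=M$, $n=1$): $g_j(x)=16\varepsilon U_j(x)/M_f$ and $f(y)=M_fy$.
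- **Instance III** ($m=1$, $n=M$): $g(x)=M_gx$ and $f_i(y)=16\varepsilon U_i(y/M_g)$.

Instance I gives the trade-off (3.2) and the bound on $Q_g$. The other two give the remaining bounds in (3.1).

## Broader Impacts

This work is theoretical and concerns worst-case oracle counts. In the hard instances, the dimensions and numbers of components grow polynomially with $1/\varepsilon$ and the budgets. The lower bounds do not exclude faster methods in small dimension or for small $m,n$, where finite-sum rates apply [3, 4].

---

# Supplementary Materials

## A Auxiliary Lemmas

The first two lemmas concern Algorithm 1.

**Lemma A.1 (Quadrature Error).** If $\|x-x'\|\le s$, then $Y(x',x;s)$ has mean $g(x)-g(x')$ and variance at most $C\min\{s,1\}^2$.

*Proof.* Given $j$, the mean is $g_j(x)-g_j(x')$. The variance of this vector over $j$ is at most $\min\{M_g^2s^2,4H_3\}$.

Given $j$, the $\nu$ terms of (2.1) are independent. Each, including its factor $1/\nu$, ranges over a set of diameter at most $L_gs^2/\nu^2$. The conditional variance is therefore at most $L_g^2s^4/\nu^3\le L_g^2\min\{s,1\}^4$. Adding the two variances proves the claim. ∎

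**Lemma A.2 (Errors of the Three Estimators).** For every $t<T$,
$$\mathbf E\|\boldsymbol g_t-g(x_t)\|^2+\mathbf E\|\boldsymbol G_t-\partial g(x_t)\|_F^2+\mathbf E\|\boldsymbol v_t-\nabla f(\boldsymbol g_t)\|^2\le C\delta^2.$$

*Proof.* Follow the links $t\mapsto t'$ of Step 1 until a multiple of $J2^I$ is reached. This deterministic chain uses each level $b<I$ at most once, and level $I$ at most $J-1$ times.

The error $\boldsymbol g_t-g(x_t)$ is the sum of the sampling errors along the chain. Each has mean zero given the history before its samples were drawn, so these errors are orthogonal in $L^2$. By Lemma A.1,
$$\mathbf E\|\boldsymbol g_t-g(x_t)\|^2\le\frac{H_3}S+C\delta^2\Big(\frac{J-1}{a_I}+\sum_{b<I}\frac1{a_b}\Big)\le C\delta^2.$$
Since $\|g(x_t)-g(x_{t-1})\|\le M_g\delta$, we also have $\mathbf E\|\boldsymbol g_t-\boldsymbol g_{t-1}\|^2\le C\delta^2$.

The rest is the STORM argument [1, 5]. Put $\mathcal E_t=\boldsymbol v_t-\nabla f(\boldsymbol g_t)$. Then $\mathcal E_t-(1-\delta)\mathcal E_{t-1}$ is the centered minibatch average of
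$$\delta\nabla f_i(\boldsymbol g_t)+(1-\delta)\big(\nabla f_i(\boldsymbol g_t)-\nabla f_i(\boldsymbol g_{t-1})\big).$$
Consequently,
$$\mathbf E\|\mathcal E_t\|^2\le(1-\delta)\mathbf E\|\mathcal E_{t-1}\|^2+\frac{2\delta^2H_1+2L_f^2\mathbf E\|\boldsymbol g_t-\boldsymbol g_{t-1}\|^2}{B}.$$
The last term is at most $C\delta^3$, and $\mathbf E\|\mathcal E_0\|^2\le H_1\delta^2$. Induction gives $\mathbf E\|\mathcal E_t\|^2\le C\delta^2$. The same argument applies to $\boldsymbol G_t$ in the Frobenius norm, with $x_t,H_2,L_g$ in place of $\boldsymbol g_t,H_1,L_f$. ∎

The remaining lemmas concern Section 4. In their proofs, $\mathcal O(\cdot)$ hides only universal constants.

**Lemma A.3 (Regularity of the Example).** There is a universal $C_0\ge1$ with the following properties.

(a) At most one stage is active at any point. For that stage, $\|\nabla\tau_r\|\le C_0/R$ and $\|\nabla^2\tau_r\|\le C_0/R^2$.

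(b) We have $\|Z_j\|\le3\sqrt N$, $\|\partial Z_j\|_F\le C_0J\sqrt{NP}/R$ and $\|\partial Z\|\le C_0/R$. In the Frobenius norm, $\partial Z_j$ is Lipschitz with constant $C_0J^2P^{3/2}\sqrt N/R^2$.

(c) We have $\|\nabla V\|\le C_0\sqrt K$, $\|\nabla^2V\|\le C_0$, $V(x,Z(x))=U(x)$ and $U(0)-\inf U\le C_0KR$.

(d) If $J=P=1$, then $\|\nabla U_j\|\le C_0(\sqrt K+\sqrt N)$ and $\|\nabla^2U_j\|\le C_0\sqrt N$.

*Proof.* We use $\|\rho\|\le1$ and $\nabla^2h=(\mathrm{Id}-\rho\rho^T)/h$. Differentiating once more shows that the third derivative of $h$ is $\mathcal O(1)$ in operator norm.

(a) If $\tau_r>0$, then $\sigma_r<\frac12$ and $\sum_{r'<r}(1-\sigma_{r'})<\frac12$. Thus $r$ is the first index with $\sigma_r<\frac12$, so it is unique.

The function $1-\psi$ is nonnegative and has bounded second derivative. Hence $\psi'^2\le2\|\psi''\|_\infty(1-\psi)$. Since $\|\nabla q_{r'}\|\le\frac32$, this gives $\|\nabla\sigma_{r'}\|^2=\mathcal O((1-\sigma_{r'})/R^2)$. These gradients lie in different blocks, so summing over $r'\le r$ yields $\|\nabla\tau_r\|^2=\mathcal O(R^{-2})$.

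The Hessian of $\tau_r$ is block diagonal, and
$$\nabla^2\sigma_{r'}=\frac{\psi''}{R^2}\nabla q_{r'}\nabla q_{r'}^T-\frac{\psi'}{2R}\nabla^2h.$$
Where $\psi'\ne0$, we have $h\ge2q_{r'}\ge2R$. Every block is therefore $\mathcal O(R^{-2})$.

(b) In $\zeta_j(\tau)$, the terms containing $e$ and $\alpha_j$ have total norm at most $2\sqrt N$. The $\beta_{jp}$ cancel over every segment whose coefficients all equal one. At most one other segment contributes. Its contribution has norm at most $\sqrt{N/P}\sqrt P$, because projections contract norms. Thus $\|\zeta_j\|\le3\sqrt N$.

At each $\tau$, at most one term of $\zeta_j$ has nonzero derivatives, and $\|w_{jp}\|\le3\sqrt{N/P}$. Hence
$$\|\zeta_j'\|=\mathcal O(J\sqrt{NP}),\qquad\|\zeta_j''\|=\mathcal O(J^2P^{3/2}\sqrt N).$$
Inactive blocks of $Z_j$ vanish with all their derivatives. The active block has Jacobian $W_r\zeta_j'\nabla\tau_r^T$, whose derivative in a direction $u$ is
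$$W_r\big[\zeta_j''\langle\nabla\tau_r,u\rangle\nabla\tau_r^T+\zeta_j'(\nabla^2\tau_r\,u)^T\big].$$
Each term has rank at most one, so (a) gives the Frobenius bounds. The bound on $\partial Z$ follows from $|\bar\psi'|=\mathcal O(1)$.

(c) The summands of $V$ depend on disjoint blocks $(x_r,z_r)$. Each has gradient and Hessian $\mathcal O(1)$, since $\phi'$, $\phi''$, and the cutoff map with its first two derivatives are bounded. The cutoff is the identity on the unit ball, which contains every block of $Z(x)$. Finally, $U(0)=K$ and $U\ge K-(8R+4)K-128$.

(d) The terms $h-\phi$ are bounded as in (c). Among the remaining terms, only the active one has nonzero derivatives. By (b), its gradient and Hessian are $\mathcal O(\sqrt N)$. ∎

**Lemma A.4 (Unfinished Stages Give a Large Gradient).** Let $R\ge R_0:=512C_0$. If $q_r(x)\le2R$ for some $r$, then $\|\nabla U(x)\|\ge\frac14$.

*Proof.* Take the first such $r$ and drop that subscript. Put $\chi=\langle\theta,\rho\rangle$ and $\gamma=\bar\psi(\tau)\in[0,1]$. The partial gradient $v=\nabla_{x_r}V_0$ at $(x,Z(x))$ satisfies
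$$v=\rho-\phi'(q)\Big(\theta-\frac\rho2\Big)-\frac{128\gamma}{h}(\theta-\chi\rho),$$
$$\langle v,\theta\rangle=\chi-\phi'(q)\Big(1-\frac\chi2\Big)-\frac{128\gamma(1-\chi^2)}h.$$
If $q\ge1$, then $\phi'(q)=4$ and $\langle v,\theta\rangle\le-1$.

Suppose $q<1$. Then $\sigma_r=0$ and all earlier $\sigma_{r'}$ equal one, so $\gamma=1$. There are three cases.

- If $h\le4$, then $1-\chi^2\ge h^{-2}$. Hence $\langle v,\theta\rangle\le1-128/h^3\le-1$.
- If $h>4$ and $\chi\le0$, then $q<0$ and $\phi'(q)=0$. Hence $\langle v,\rho\rangle\ge\|\rho\|^2\ge\frac{15}{16}$.
- If $h>4$ and $\chi>0$, then $q=h(\chi-\frac12)<1$ gives $\chi<\frac34$. The component of $v$ orthogonal to $\theta$ is $(1+\phi'/2+128\chi/h)(\rho-\chi\theta)$. Its norm is at least $\sqrt{15/16-9/16}>\frac12$.

Thus $\|v\|\ge\frac12$ in every case. The other chain-rule term, $\partial Z^T\nabla_zV_0$, involves only the active block of $z$. Its norm is at most $128C_0/R\le\frac14$. ∎

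The next lemma is the source of the dependence on $k$.

**Lemma A.5 (What Rows and Entries Reveal).** Let $\mathcal R$ be a set of rows and $\mathcal C$ a set of positions in the table $(w_{jp})$, together meeting at most $M/2$ rows. Let $A$ be the span of all entries in these rows and positions. Suppose that $J=1$, or that each row contains at most $P/2$ positions of $\mathcal C$. Then
$$\|\Pi_Ae\|^2\le\frac{2|\mathcal R|}N+\frac{4|\mathcal C|}{NJ^2P}.$$

*Proof.* If $J=1$, add to $\mathcal R$ every row containing more than $P/2$ positions of $\mathcal C$. In all cases, delete from $\mathcal C$ the positions lying in rows of $\mathcal R$. Together these changes neither shrink $A$ nor increase the claimed bound. Each row now contains at most $P/2$ positions of $\mathcal C$.

Assign to the rows $j$ that are met distinct partner rows $j'$ that are not met. Define $u\in E_1$ by $u_j=N^{-1/2}$ and $u_{j'}=-N^{-1/2}$ for $j\in\mathcal R$, with zeros elsewhere.

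For each $(j,p)\in\mathcal C$, choose $p'$ in the same segment with $(j,p')\notin\mathcal C$. We can make these choices distinct within each row. Set
$$v_{jp}=v_{j'p'}=\frac1{J\sqrt{NP}},\qquad v_{jp'}=v_{j'p}=-\frac1{J\sqrt{NP}},$$
with zeros elsewhere. These $2\times2$ patterns have disjoint supports, and each lies in $E_2$.

Now
$$\langle e-u-v,w_{jp}\rangle=\frac{1-\sqrt N\,u_j}{JP}-\sqrt{\frac NP}\,v_{jp}.$$
This vanishes for $j\in\mathcal R$ and for $(j,p)\in\mathcal C$. Therefore $\Pi_Ae=\Pi_A(u+v)$. Its squared norm is at most $\|u\|^2+\|v\|^2$, which is the stated bound. ∎

To pass from spans to arbitrary methods, we adapt the rotation argument of [18, 19]. Let the $W_r$ be independent uniformly random isometries, and let $\mathcal W=\{e\}\cup\{w_{jp}\}$. A randomized player interleaves two operations adaptively:

- A *probe* at $x$ returns $W_r^Tx_r$ for every $r$.
- A *request* for $w\in\mathcal W$ in stage $r$ returns $W_rw$.

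Let $A_r\subset E$ denote the span of the vectors requested so far in stage $r$.

**Lemma A.6 (Unrequested Directions Stay Hidden).** Suppose the player makes at most $Q+1$ probes, and
$$D\ge\dim E+Q+32(Q+1)\log\big(8K(Q+1)2^{|\mathcal W|}\big).$$
With probability at least $\frac34$, every probe satisfies, for every $r$,
$$\langle\theta_r,x_r\rangle\le\big(\|\Pi_{A_r}e\|+\tfrac14\big)\|x_r\|,$$
where $A_r$ is taken at the time of the probe.

*Proof.* Fix $r$ and a subspace $A$ spanned by a subset of $\mathcal W$. Condition on the player's randomness, on the other isometries, and on $W_r|_A$. Stop the game just before the first stage-$r$ request outside $A$. The restriction $W'=W_r|_{A^\perp}$ is a uniform isometry into $H=(W_rA)^\perp$. Put $\theta'=W'\Pi_{A^\perp}e$.

Project the successive probe blocks $x_r$ onto $H$ and orthonormalize them, skipping zero residuals. Call the results $u_1,u_2,\dots$. The stopped game depends on $W'$ only through the vectors $W'^Tu_t$. In particular, $u_t$ is determined by the answers for $u_1,\dots,u_{t-1}$.

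Given those answers, the law of $W'$ is invariant under orthogonal maps of $H$ that fix $u_1,\dots,u_{t-1}$. This follows by induction, since such maps leave the answers unchanged. Thus the component of $\theta'$ orthogonal to these vectors is rotation invariant in dimension at least $D-\dim E-Q$. Its norm is at most one.

A uniform unit vector in $\mathbb R^{D'}$ has a given coordinate larger than $a$ in absolute value with probability at most $2e^{-D'a^2/2}$. Hence
$$\mathbf P\Big(|\langle\theta',u_t\rangle|>\frac1{4\sqrt{Q+1}}\Big)\le2\exp\Big(-\frac{D-\dim E-Q}{32(Q+1)}\Big).$$
A union bound over $r$, $A$ and $t$ shows that, with probability at least $\frac34$, none of these events occurs.

In that case, Cauchy–Schwarz gives $|\langle\theta',x_r\rangle|\le\|x_r\|/4$ at every probe before the corresponding stop. For a given probe, apply this with $A=A_r$ and use $\theta_r=W_r\Pi_Ae+\theta'$. ∎

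## B Proof of Proposition 3.1

By Assumptions 2 and 3,
$$\|\boldsymbol F_t-\nabla\Phi(x_t)\|\le\|\boldsymbol G_t-\partial g(x_t)\|\,\|\boldsymbol v_t\|+M_g\|\boldsymbol v_t-\nabla f(\boldsymbol g_t)\|+M_gL_f\|\boldsymbol g_t-g(x_t)\|.$$
Lemma A.2 and Assumption 3 give $\mathbf E\|\boldsymbol v_t\|^2\le C$. By Cauchy–Schwarz and Lemma A.2, the right side has expectation at most $C\delta$.

For any vectors $a,F$, we have $\langle a,F/\|F\|\rangle\ge\|a\|-2\|F-a\|$, including when $F=0$. As in [12], smoothness then yields
$$\Phi(x_{t+1})\le\Phi(x_t)-\delta\|\nabla\Phi(x_t)\|+2\delta\|\boldsymbol F_t-\nabla\Phi(x_t)\|+\tfrac12L_\Phi\delta^2.$$
Summing and taking expectations gives
$$\mathbf E\|\nabla\Phi(\widehat x)\|\le\frac\Delta{T\delta}+C\delta\le C\delta.\qquad∎$$

## C Proof of Proposition 3.2

Put $Q=Q_g+Q_{\partial g}+Q_f$ and $M=2(Q+1)^2$. Once the other parameters are chosen, take $D$ as in Lemma A.6.

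**Step 1: The instances satisfy the assumptions.** For Instance I, take
$$\mu=\frac{M_g}2,\quad\lambda=C_1\varepsilon,\quad N=c_1\varepsilon^{-2},\quad R=C_2\sqrt N\,JP^{3/4},\quad1\le K\le\frac{c_2}{\varepsilon JP^{3/4}}.\tag{C.1}$$
Using Lemma A.3, we choose the constants in the following order.

1. We have $\|\nabla^2f\|\le16C_0/(\mu^2C_1)$. This is at most $L_f$ for large $C_1$.
2. The variance of $g_j$ is at most $9\mu^2\lambda^2N=9\mu^2C_1^2c_1$. This is at most $H_3$ for small $c_1$.
3. We have $\|\partial Z_j\|_F\le C_0/C_2$. The Frobenius Lipschitz constant of $\partial g_j$ is at most $\mu C_0/(C_2^2C_1\sqrt{c_1})$. A large $C_2$ therefore gives the bounds $M_g$, $H_2$ and $L_g$.
4. Since $\Phi(x)=16\varepsilon\lambda U(x/\lambda)$, the gap is at most $16C_0C_1C_2\sqrt{c_1}\,c_2$. This is at most $\Delta$ for small $c_2$.
5. We have $\|\nabla f\|\le16C_0\sqrt{c_2\varepsilon}/\mu$. For small $\varepsilon_0$, this is at most $M_f$, and also $N\ge1$ and $R\ge R_0$.

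The outer variance is zero. None of these choices depends on $J$, $P$, $k$, the budget or the isometries.

For Instances II and III, take
$$J=P=1,\qquad R=R_0,\qquad N=c_3\varepsilon^{-2},\qquad K=\lfloor c_3/\varepsilon\rfloor.$$
For small $\varepsilon$ we have $1\le K\le N$. By Lemma A.3, the gradient and Hessian of $16\varepsilon U_j$ are bounded by $32C_0\sqrt{c_3}$. The gap of $\Phi=16\varepsilon U$ is at most $16C_0R_0c_3$. A small $c_3$ gives all four assumptions.

In every instance, Lemma A.4 shows that $\|\nabla\Phi\|<4\varepsilon$ forces $q_r>2R$ for all $r$ at the rescaled point.

**Step 2: Simulating a method.** Choose the isometries at random. We answer the method's calls by playing the game of Lemma A.6. Outer calls in Instance II and inner calls in Instance III do not depend on the isometries, so they need no action.

For any other call, first probe at its rescaled point $x$. For an outer call in Instance I, this is the $x$-part of the argument of $V$. The probe determines all $q_r,\sigma_r,\tau_r$.

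Next, request $e$ in each stage with $q_r>0$, obtaining $\theta_r$. These requests determine all gradients $\nabla\tau_r$, as well as the value and gradient of $V$.

Finally, if a stage $r$ is active, make the following *charged requests* in that stage.

| Instance | Value call, index $j$ | Jacobian call, index $j$ | Outer call, index $i$ |
|---|---|---|---|
| I | all of row $j$ | at most one entry of row $j$ | none |
| II | none | all of row $j$ | none |
| III | none | none | all of row $i$ |

These requests determine the answers exactly:

- A full row determines $Z_j(x)$ and $\partial Z_j(x)$, and hence $\nabla U_j(x)$.
- The only possibly nonzero block of $\partial Z_j(x)$ is $W_r\zeta_j'(\tau_r)\nabla\tau_r^T$. Here $\zeta_j'(\tau_r)$ is a known multiple of a single entry $w_{jp}$. In Instance I, we request that entry only if $\nabla\tau_r\ne0$.
- The value $U_j(x)$ is determined by the probe, because
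$$\langle W_r\zeta_j(\tau_r),\rho(x_r)\rangle=\langle\zeta_j(\tau_r),W_r^Tx_r\rangle/h(x_r).$$

We make one last probe at the rescaled output.

**Step 3: Counting requests.** Suppose the method achieves accuracy $\varepsilon$ on every instance. Each of the following events fails with probability at most $\frac14$.

- The conclusion of Lemma A.6 holds.
- The output satisfies $\|\nabla\Phi(\widehat x)\|<4\varepsilon$. This follows from Markov's inequality.
- For a $k$-point method on Instance I, all fresh inner draws give distinct indices. A collision has probability at most $Q^2/(2M)\le\frac14$.

Fix a run in which all applicable events hold. The charged requests meet at most $Q\le M/2$ rows. If $J>1$, each row receives at most $k\le P/2$ single-entry requests. Thus Lemma A.5 applies in every stage.

The last probe has $q_r>0$ for every $r$. For each $r$, consider the first probe with $q_r>0$. At this probe, $\langle\theta_r,x_r\rangle>\|x_r\|/2$, so Lemma A.6 gives $\|\Pi_{A_r}e\|>\frac14$.

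Up to that moment, stage $r$ has received only charged requests. Suppose these were $n_r$ row requests and $n_r'$ single-entry requests. Lemma A.5 gives
$$n_r+\frac{n_r'}{J^2P}\ge\frac N{64}.\tag{C.2}$$
Each call is charged to at most one stage, so we may sum (C.2) over $r$.

**Step 4: The bounds.** Instance II gives $Q_{\partial g}\ge NK/64\ge c\varepsilon^{-3}$. Instance III gives the same bound for $Q_f$.

Next, take Instance I with $J=P=K=1$. Then $\tau_1=1-2\sigma_1$ has zero gradient wherever $q_1\le0$. Hence $n_1'=0$, and (C.2) gives $Q_g\ge c_1\varepsilon^{-2}/64$. This proves (3.1).

Finally, let $J,P$ be as in the proposition. If $JP^{3/4}\le c_2/\varepsilon$, take the largest integer $K$ allowed by (C.1). Summing (C.2) gives
$$Q_g+\frac{Q_{\partial g}}{J^2P}\ge\frac{NK}{64}\ge\frac{c_1c_2}{128}\cdot\frac{\varepsilon^{-3}}{JP^{3/4}}.$$
If $JP^{3/4}>c_2/\varepsilon$, the same final bound follows from $Q_g\ge c_1\varepsilon^{-2}/64$. This proves (3.2). ∎

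## D Proof of Corollary 3.1

Parts 1 and 2 follow by substitution in Theorem 1.

For part 3, the weighted arithmetic–geometric mean inequality gives
$$\omega Q_g+\frac{\varepsilon^{-4}}{Q_g^{1/3}}\ge\omega^{1/4}\varepsilon^{-3},\qquad\omega Q_g+\frac{\varepsilon^{-6}}{\sqrt k\,Q_g}\ge\omega^{1/2}k^{-1/4}\varepsilon^{-3}.$$
Together with (3.3), these prove the lower bound.

For the upper bound, take
$$Q_g=\Big\lceil C\big(\varepsilon^{-2}+\omega^{-3/4}\varepsilon^{-3}+\omega^{-1/2}k^{-1/4}\varepsilon^{-3}\big)\Big\rceil.$$
Then $\omega Q_g$ has the claimed order. The three Jacobian terms in (3.3) are at most constant multiples of $\varepsilon^{-3}$, $\omega^{1/4}\varepsilon^{-3}$ and $\omega^{1/2}k^{-1/4}\varepsilon^{-3}$, respectively. The outer budget is $\mathcal O(\varepsilon^{-3})$. Since $\omega\ge1$, Theorem 1 gives a $k$-feasible budget of the claimed cost. ∎
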